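# The Value of Adversarial Rationalization and the Sparsity at Which It Degenerates

Claude

*Autonomous unpublished manuscript*

## Abstract

Text classifiers are often explained by a short selection of input words, called a rationale. Class-wise adversarial rationalization (CAR) trains the selector against an opponent who imitates it on texts from the other classes. This is meant to prevent degeneration, in which the label is signaled through uninformative words. However, the optimal strategies were known only for two classes, independent words and selectors that ignore context. We determine the value of the game under its log-odds payoff, for arbitrary text distributions and arbitrary selectors, up to an additive logarithm. The dual of our formula is additive over independent sentences. It gives the limiting value for hidden Markov text and, for independent words, the multi-class guarantee left open by Chang et al.

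For i.i.d. word sequences we also determine what every near-optimal selector does. It avoids neutral words, such as punctuation, if and only if the sparsity level is at most the total variation distance between the word distributions of the two classes. On both sides of this threshold, until the budget saturates, its rationales form a code with linear redundancy. The same analysis gives the exact soundness exponent of sparse Merlin–Arthur certificates.

## 1 Introduction

A selected rationale is useful only if the selected words are the reason for the prediction. When a generator and a predictor are trained to cooperate [1, 2], this can fail, because the pair may agree that a comma stands for one class and a period for the other [3]. Chang, Zhang, Yu and Jaakkola [4] proposed a game to remove this incentive. A factual generator extracts rationales from texts of a target class, a counterfactual generator imitates them using other texts, and a discriminator tells the two apart. They solved the game in a bag-of-words model with independent, word-by-word selection. Since punctuation is easy to imitate, they concluded that CAR does not degenerate.

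The question behind this paper is what the game rewards once these restrictions are removed. Words are dependent, the generators used in practice read the whole text, and the discriminator sees where each selected word stands. The factual generator then maximizes a convex function over all context-dependent selection rules, and the coordinate-wise argument of [4] no longer applies.

We give four main results.

- **The value.** For every pair of text distributions, the value of the game is the evidence in the full text minus the least evidence that a rationale can leave unexplained, up to a logarithmic term (Theorem 1).
- **Additivity.** The dual of this formula is exactly additive over independent sentences, although the generator can coordinate its choices across them (Theorem 2).
- **Multiple classes.** For independent words and any number of classes, the game reduces to an explicit concave program (Theorem 3).
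- **Degeneration.** For i.i.d. sequences with word distributions $p$ and $q$, every near-optimal generator selects word $a$ with frequency $(p(a)-\tau q(a))^+$, where $\tau$ is set by the budget, until the budget saturates. Neutral words are forced into the rationale exactly when the sparsity level exceeds $\mathrm{TV}(p,q)$ (Theorem 4).

Section 4 treats the bounded payoffs used in training. Section 5 gives a four-word example in which, at 10% sparsity, a quarter of the words selected by an optimal generator are commas.

## 2 Related Work

Two lines of research lead to our problem. The first is selective rationalization. Its known failures include degeneration [3], interlocking [5] and the encoding of labels in the mask [6, 7]. After [4], the closest work is the Merlin–Arthur classifier of Wäldchen et al. [8]. They point out the independence and context restrictions of [4], and bound the precision of a given selector in terms of its completeness, its soundness and a feature correlation parameter. They do not determine the best achievable soundness or the selectors that achieve it.

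The second line is inference from strategically chosen evidence. Zhang, Cheng and Conitzer [9] give structural and computational results for an agent who reports a subset of its samples. Wang [10] proves a rate–distortion theorem for selective reporting, with a budget on message bits and an error constraint for each item. Showing that one holds many items by exhibiting a few with a prescribed hash value goes back to Goldwasser and Sipser [11], and Chaidos et al. [12] give nearly optimal protocols of this kind. That mechanism is theirs. We show that the CAR objective forces a code of this sort, and we prove matching bounds for general distributions.

We also borrow several tools. Lemma 1 is a finite form of the duality between least favorable distributions and optimal tests [13, 14]. The convex duality in Theorem 1 is the standard one from rate–distortion theory and log-optimal portfolios [15]. Our codes use the strong functional representation lemma of Li and El Gamal [16], including their sequential use of it and their two-point derandomization.

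## 3 Class-wise Rationalization with Unrestricted Generators

Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. We write $D(P\|R)=\sum_xP(x)\log(P(x)/R(x))$ even when $R$ is not normalized. For a nonnegative vector $m$, $|m|$ is its total mass. All proofs are in appendix A.

### 3.1 Problem Formulation

Fix a target class. Let $P$ be the law of the text given this class, and $Q$ its law given that the class is a different one. Both are strictly positive on a finite set $\mathcal X$. Unless stated otherwise, $X\sim P$.

Rationales form a finite set $\mathcal Z$, and $z\preceq x$ means that $z$ can be extracted from $x$. Every $z$ can be extracted from some text and has a cost $c(z)\ge0$, which may combine sparsity and continuity penalties. An empty rationale of cost zero is available in every text. A *generator* is any randomized map sending $x$ to some $z\preceq x$.

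In a *word model*, $\mathcal X=\mathcal V^n$, and $z_i$ is either $x_i$ or a mask symbol $*$. Only symbols in a set $\mathcal U\subseteq\mathcal V$ may be shown, and $c(z)$ is the number shown. There are two main cases.

- The *sequence model* has $\mathcal U=\mathcal V$. This is the masked text read by the discriminator implemented in [4].
- The *bag-of-words model*, analyzed in [4], has $\mathcal V=\{0,1\}$ and $\mathcal U=\{1\}$.

### 3.2 The Game

A factual generator $g$ turns $X\sim P$ into a rationale $Z\sim\mu$. A counterfactual generator turns $Q$ into a law $\nu$. Define

$$W(g)=\min_\nu D(\mu\|\nu),\qquad V(k)=\max\{W(g):\mathbb E\,c(Z)\le k\}.\tag{1}$$

Call a score $f:\mathcal Z\to[0,\infty)$ *sound* if $\sum_xQ(x)\max_{z\preceq x}f(z)\le1$.

**Lemma 1.** *Let $\nu^*$ attain the minimum in (1). Put $f_g=\mu/\nu^*$ on the support of $\mu$, and $f_g=0$ elsewhere. Then $f_g$ is sound, the generator producing $\nu^*$ picks a maximizer of $f_g$ in every text, and*

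$$W(g)=\mathbb E\log f_g(Z)=\max_{f\text{ sound}}\mathbb E\log f(Z).$$

Let $\kappa$ be the prior odds against the target class. The optimal discriminator against $\nu^*$ is $d=f_g/(f_g+\kappa)$. In [4], the factual and counterfactual generators maximize $\mathbb E\,h_0(d)$ and $\mathbb E\,h_1(d)$ for increasing functions $h_0,h_1$. By Lemma 1, $d$ and $\nu^*$ are best responses to each other for every such $h_1$.

As in [4, Theorem 1], the factual generator optimizes given these responses. The choice $h_0(d)=\log\frac d{1-d}$ satisfies the admissibility condition of [4, equation (3)], and its payoff is $W(g)-\log\kappa$. We therefore call $V(k)$ the value of the game.

### 3.3 Why Does Context Help?

We start with an informal example. Each of $n$ words is "good" with probability $0.6$ in the target class and $0.5$ otherwise. The budget is $0.2n$ words. Showing $0.2n$ arbitrary copies of "good" proves nothing, because the opponent has that many too.

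Now let the discriminator accept such a rationale only if its set of positions passes a checksum. A typical factual text offers about $\binom{0.6n}{0.2n}$ candidates, so the checksum can be so strict that only

$$\binom{n}{0.2n}\Big/\binom{0.6n}{0.2n}\approx e^{0.1185n}$$

sets pass. Each of these is available to the opponent with probability $2^{-0.2n}\approx e^{-0.1386n}$. The opponent succeeds with probability about $e^{-0.020n}$, which is the exponent of the best test that reads the *entire* text.

This suggests a general principle. The generator earns the improbability of what it certifies, and pays for the information that its choice carries about the text.

### 3.4 The Information-theoretic Value

A *claim* is a nonempty set $A\subseteq\mathcal Z$ of rationales, any one of which counts as a proof of the claim. Let $[A]$ be the set of texts containing a member of $A$. Let $c_A(x)$ be the least cost of such a member, with $c_A(x)=\infty$ outside $[A]$. Define

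$$\Phi(k)=\max\Big\{\mathbb E\log\frac1{Q[A]}-I(X;A)\ :\ \mathbb E\,c_A(X)\le k\Big\},\tag{2}$$

where the maximum is over random claims $A$ jointly distributed with $X$.

For $\lambda\ge0$, call $R:\mathcal X\to[0,\infty)$ *$\lambda$-forgeable* if

$$\sum_{x\in[A]}R(x)e^{-\lambda c_A(x)}\le Q[A]\quad\text{for every claim }A.\tag{3}$$

Let $F(\lambda)$ be the minimum of $D(P\|R)$ over such $R$. This is a finite convex program. Finally, put

$$\delta=\log(H(X)+1)+4,$$

which is $O(\log n)$ for texts of $n$ words over a fixed vocabulary.

**Theorem 1.** *For all $P$, $Q$, $c$ and $k\ge0$,*

$$\Phi(k)-\delta\le V(k)\le\Phi(k),\qquad\text{and}\qquad\Phi(k)=\inf_{\lambda\ge0}\{\lambda k+F(\lambda)\}.$$

To interpret (2), expand the divergences to obtain

$$\mathbb E\log\frac1{Q[A]}-I(X;A)=D(P\|Q)-\mathbb E\,D\big(P_{X|A}\,\big\|\,Q(\cdot\mid[A])\big).$$

The first term is the evidence in the full text. The second is the evidence that remains once the claim is granted. Thus CAR minimizes unexplained evidence. This resembles the comprehensiveness criterion of [3], although CAR has no player that reads the unselected words.

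Next, suppose that texts and rationales split into blocks: $\mathcal X=\prod_j\mathcal X_j$ and $\mathcal Z=\prod_j\mathcal Z_j$, extraction is blockwise, and costs add. Let $P_j,Q_j$ be the block marginals, and let $F_j$ be the function $F$ for block $j$. Dependence between blocks is measured by

$$T=D\Big(P\,\Big\|\prod_jP_j\Big),\qquad\beta=\max_x\Big|\log\frac{Q(x)}{\prod_jQ_j(x_j)}\Big|.$$

By *hidden Markov text* we mean the sequence model in which $P$ and $Q$ come from stationary finite hidden Markov models with positive transition probabilities. Let $b$ be the largest absolute log-ratio, in either model, between a transition probability and the stationary probability of its destination.

**Theorem 2.**

**(1)** *For every $\lambda\ge0$,*
$$-\beta\le F(\lambda)-\sum_jF_j(\lambda)\le\beta+T.$$
*In particular, $F=\sum_jF_j$ for independent blocks, whatever the dependence inside each block.*

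**(2)** *For hidden Markov text, the limit $v(\alpha)=\lim_nV(\alpha n)/n$ exists. If $\Phi_L$ denotes (2) for texts of length $L$, then for every $L$,*
$$\big|v(\alpha)-\Phi_L(\alpha L)/L\big|\le 2b/L.$$

### 3.5 Multiple Classes

With $M$ rival classes, the game of [4, appendix A.4] has $Q=\sum_{y=1}^M\rho_yQ^y$ with weights $\rho_y>0$. Theorem 1 already covers this case. For independent words it can be made explicit, even though the mixture $Q$ is not a product.

Consider a word model with $P=\prod_iP_i$ and $Q^y=\prod_iQ_i^y$, where $|\log(P_i/Q_i^y)|\le B$. The *profile* of a generator is $m_i(a)=\Pr(Z_i=a)$ for $a\in\mathcal V$. The possible profiles are those with $0\le m_i\le P_i\mathbf 1_{\mathcal U}$. For one position, define

$$J(m;p,q)=D(p\|q)-(1-|m|)\,D\Big(\frac{p-m}{1-|m|}\,\Big\|\,q\Big),\qquad J^+(m;p,q)=\max_{0\le m'\le m}J(m';p,q).$$

The subtracted term is zero when $|m|=1$. The function $J^+$ is concave in $m$. Let

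$$\Psi(k)=\max_{\sum_i|m_i|\le k}\ \min_y\ \sum_iJ^+(m_i;P_i,Q_i^y).\tag{4}$$

**Theorem 3.**

**(1)** *Every generator satisfies, for every $y$,*
$$W(g)\le\sum_iJ^+(m_i;P_i,Q_i^y)+\log(1/\rho_y).$$
*Hence $V(k)\le\Psi(k)+\max_y\log(1/\rho_y)$.*

**(2)** *Conversely,*
$$V(k)\ge\Psi(k)-\sqrt{Mn(B^2+2)}-2M^2M!\,\delta.$$
*If $M=1$, then $V(k)\ge\Psi(k)-\delta$.*

So, for a given profile, one rationale can be asymptotically optimal against all rivals at once. Moreover, the profile of any nearly optimal generator nearly solves (4).

In the bag-of-words model, (4) gives a ranking rule. Write $p_i=P_i(1)$ and $q_i^y=Q_i^y(1)$. For $k>0$ there are a probability vector $\omega$ and a price $\lambda\ge0$ such that every solution of (4) uses word $i$ if

$$\sum_y\omega_y\log^+(p_i/q_i^y)>\lambda,\tag{5}$$

and omits it if the reverse strict inequality holds. A word with $p_i\le q_i^y$ for all $y$ contributes nothing to (4). In this model, then, context does not make neutral words valuable, in agreement with [4].

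### 3.6 When Degeneration Occurs

Sequences behave differently. A comma shown at position $i$ also proves that no word favoring the other class stands there.

Take the sequence model with $P=p^{\otimes n}$, $Q=q^{\otimes n}$, $p\ne q$, and budget $k=\alpha n$. Define

$$\alpha_1=\mathrm{TV}(p,q),\qquad\alpha_2=1-\min_a\frac{p(a)}{q(a)}>\alpha_1.$$

For $0<\alpha<\alpha_2$, set

$$m^*=(p-\tau q)^+,\quad\text{where }\tau\text{ is the unique number with }|m^*|=\alpha.$$

For $\alpha\ge\alpha_2$, set $m^*=p-(1-\alpha_2)q$. Call a sequence of generators within budget *near-optimal* if $W(g)\ge V(\alpha n)-o(n)$.

**Theorem 4.**

**(1)** *We have $v(\alpha)=J(m^*;p,q)$ and $nv(\alpha)-\delta\le V(\alpha n)\le nv(\alpha)$. For $\alpha\ge\alpha_2$, $v(\alpha)=D(p\|q)$.*

**(2)** *If $\alpha<\alpha_2$, there is a constant $K=K(p,q,\alpha)$ such that every generator within budget satisfies*
$$\sum_i\|m_i-m^*\|_1^2\le K\big(nv(\alpha)-W(g)\big).$$
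*If $\alpha\ge\alpha_2$, every near-optimal sequence satisfies $\liminf_n\frac1n\sum_im_i(a)\ge m^*(a)$ for all $a$.*

**(3)** *If $\alpha<\alpha_2$, every near-optimal sequence satisfies*
$$\sum_iH(Z_i)-H(Z)\ge(v(\alpha)-s^*)\,n-o(n),$$
*where $s^*=\min\{D(t\|q):t\ge m^*,\ |t|=1\}$ is strictly less than $v(\alpha)$.*

Since $\tau\ge1$ exactly when $\alpha\le\alpha_1$, part (2) gives a sharp threshold.

- If $\alpha\le\mathrm{TV}(p,q)$, all but $o(n)$ of the selected words, in expectation, favor the target class.
- If $\alpha>\mathrm{TV}(p,q)$, every word with $p(a)=q(a)$ must be selected a linear number of times.

For $\alpha_1<\alpha<\alpha_2$, the generator must also select every word of the *wrong* class with $p(a)/q(a)>\tau$. This is not caused by a shortage of good words. A fraction $\tau q(a)/p(a)$ of the occurrences of each target-class word stays unselected.

Part (3) says that the coding in section 3.3 is unavoidable. The words are independent and almost all positions are treated alike, yet the rationale must have linear redundancy. In particular, word-by-word generators are never near-optimal. If $m^*\le q$, then $s^*=0$. Selecting the same words at the same rates independently would then earn nothing.

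The symbols in Theorem 4 can be whole sentences. The conclusion is also stable under weak dependence. For hidden Markov text with one-word marginals $p,q$ and $\alpha<\alpha_2$, near-optimal sequences satisfy

$$\limsup_n\frac1n\sum_i\|m_i-m^*\|_1^2\le3Kb.\tag{6}$$

## 4 Bounded Payoffs and Merlin–Arthur Certificates

The implementation in [4] uses $h_0(d)=d$, and the GAN form uses $h_0(d)=\log d$. For either choice, let $\mathcal L(g)=\mathbb E[h_0(1)-h_0(d(Z))]$ be the factual loss. For one class of a Merlin–Arthur classifier [8] with optimal provers, a verifier that accepts the claim $A$ has completeness $P[A]$ and soundness error $Q[A]$. The same function $v$ governs both settings.

**Theorem 5.** *Consider hidden Markov text and $\alpha>0$.*

**(1)** *Fix $\epsilon\in(0,1)$. Among claims with $P[A]\ge1-\epsilon$ whose members show at most $\alpha n$ words, the least soundness error is $e^{-nv(\alpha)+o(n)}$.*

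**(2)** *Suppose that $\sum_x\min\{P(x),Q(x)\}\le e^{-nv(\alpha)+o(n)}$. Then, for either payoff, the least loss within budget $\alpha n$ is $e^{-nv(\alpha)+o(n)}$. Every sequence of generators attaining this exponent is near-optimal for $W$.*

The hypothesis of part (2) says that the error exponent is limited by the budget rather than by the overlap of the classes. Under it, Theorem 4 describes the optimal generators for the payoff used in training.

## 5 An Example

Take the four-word vocabulary below and $\alpha=0.1$, a sparsity level used in [4]. Here $\alpha_1=0.05$, $\alpha_2=0.8$ and $\tau=89/95$.

| Word | good | comma | poor | awful |
|---|---|---|---|---|
| Positive class $p$ | 0.30 | 0.40 | 0.29 | 0.01 |
| Negative class $q$ | 0.25 | 0.40 | 0.30 | 0.05 |
| Share of the positive rationale, $m^*/\alpha$ | 65.8% | 25.3% | 8.9% | 0% |

Theorem 4 gives $v(0.1)\approx0.0081$. Also,

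$$\sum_x\min\{P(x),Q(x)\}\le\Big(\sum_a\sqrt{p(a)q(a)}\Big)^n\le e^{-0.0088n},$$

so Theorem 5(2) applies. Under all three payoffs, as $n\to\infty$, every optimal generator spends a quarter of its positive rationale on commas and about 9% on a negative word. It leaves 78% of the occurrences of "good" unselected. Finally, $m^*\le q$, so the same selection rates without a code would have no value.

## 6 Conclusion

We determined the value of adversarial rationalization without restricting the text distribution or the generators, and made it explicit for independent words with any number of classes. For i.i.d. sequences, the adversary keeps neutral words out of the rationale exactly up to the sparsity level $\mathrm{TV}(p,q)$, a quantity that can be estimated from word counts. It does not prevent coding through the mask.

These results concern global optima of the population game. They do not say whether gradient training of a particular network finds such optima. The exact threshold for strongly dependent text remains open, as does the form of the optimum for bounded payoffs outside the regime of Theorem 5(2).

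## A Proofs

### A.1 Proof of Lemma 1 and Two Further Lemmas

*Proof of Lemma 1.* The feasible laws $\nu$ form a compact convex set that contains a strictly positive law. So the minimum is attained and finite, and $\nu^*>0$ on the support of $\mu$.

Differentiating from $\nu^*$ towards any feasible $\nu$ gives $\sum_z\nu(z)f_g(z)\le\sum_z\nu^*(z)f_g(z)=1$. Apply this to a generator that always picks a maximizer of $f_g$. It follows that $f_g$ is sound, and that the generator of $\nu^*$ also picks maximizers.

For any sound $f$, Jensen's inequality gives

$$\mathbb E\log f(Z)-D(\mu\|\nu^*)\le\log\sum_z\nu^*(z)f(z)\le0.\qquad\square$$

For a weight $w:\mathcal Z\to(0,1]$, call $R$ *$w$-forgeable from $Q$* if

$$\sum_xR(x)\max_{z\preceq x}w(z)f(z)\le\sum_xQ(x)\max_{z\preceq x}f(z)\quad\text{for all }f\ge0.\tag{7}$$

**Lemma 2.**

**(1)** *It suffices to check (7) for indicator functions. Hence $\lambda$-forgeability is the case $w=e^{-\lambda c}$.*

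**(2)** *If $R$ is $w$-forgeable, every generator satisfies $W(g)\le D(P\|R)+\mathbb E\log(1/w(Z))$.*

**(3)** *If $R_j$ is $w_j$-forgeable from $Q_j$ for each block, then $\prod_jR_j$ is $\prod_jw_j$-forgeable from $\prod_jQ_j$.*

*Proof.* (1) For every $x$,

$$\max_{z\preceq x}w(z)f(z)\le\int_0^\infty\max_{z\preceq x}w(z)\mathbf 1[f(z)>u]\,du,$$

with equality when $w\equiv1$. Integrate (7) over the level sets of $f$.

(2) By (7) and the soundness of $f_g$, we have $\mathbb E[f_g(Z)w(Z)R(X)/P(X)]\le1$. Apply Jensen's inequality.

(3) By induction it suffices to treat two blocks. For fixed $x_2$, apply (7) in the first block to the function $z_1\mapsto\max_{z_2\preceq x_2}w_2(z_2)f(z_1,z_2)$. Summing against $R_2$ gives

$$\sum_xR_1(x_1)R_2(x_2)\max_{z\preceq x}w_1(z_1)w_2(z_2)f(z)\le\sum_xQ_1(x_1)R_2(x_2)\max_{z\preceq x}w_2(z_2)f(z).$$

Now fix $x_1$, apply (7) in the second block to $z_2\mapsto\max_{z_1\preceq x_1}f(z_1,z_2)$, and sum against $Q_1$. $\square$

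We use the following published result [16, Theorem 1 and equation (2)]. For finite random variables $(X,U,Y)$, there is a seed $S$ independent of $(X,U)$ such that $Y$ can be represented as a function of $(X,U,S)$ and, in bits,

$$H(Y|U,S)\le I(X;Y|U)+\log_2(I(X;Y|U)+1)+4.$$

Converting to nats and using $I(X;Y|U)\le H(X)$ gives

$$H(Y|U,S)\le I(X;Y|U)+\delta-\log2.\tag{8}$$

There are finitely many maps from $(X,U)$ to $Y$, so $S$ can be taken finite. The players in CAR share no seed. The next lemma removes it.

**Lemma 3.** *Let $g_S$ be a generator indexed by a finite seed independent of $X$, with average cost at most $k$. Then $V(k)\ge\mathbb E\,W(g_S)-\log2$.*

*Proof.* Maximize $\mathbb E\,W(g_S)$ over the law of $S$, subject to the cost constraint. This linear program has an optimum supported on at most two seeds $s,s'$. Mix their generators with the optimal weights, and apply Lemma 1 with the sound score $(f_{g_s}+f_{g_{s'}})/2$. $\square$

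### A.2 Proof of Theorem 1

**Duality.** Consider channels from $X$ to $A$ supported on $\{X\in[A]\}$. They form a compact convex set, on which the objective of (2) is continuous and concave and the cost is linear. Put

$$\varphi_A(x)=\mathbf 1[x\in[A]]\,e^{-\lambda c_A(x)}/Q[A].$$

The minimax theorem gives $\Phi(k)=\inf_\lambda\{\lambda k+\tilde F(\lambda)\}$, where $\tilde F(\lambda)$ is the maximum of $\mathbb E\log\varphi_A(X)-I(X;A)$ over these channels.

Write $I(X;A)=\min_\pi\mathbb E\,D(P_{A|X}\|\pi)$, with $\pi$ a distribution on claims. Optimizing the channel for fixed $\pi$ by the Gibbs variational formula gives

$$\tilde F(\lambda)=\max_\pi\mathbb E\log\sum_A\pi(A)\varphi_A(X).\tag{9}$$

Let $G=\sum_A\pi^*(A)\varphi_A$ at a maximizer. The claim consisting of the empty rationale shows that $\tilde F\ge0$, so $G>0$. Differentiating towards the point mass at $A$ gives $\mathbb E[\varphi_A(X)/G(X)]\le1$. Thus $R=P/G$ satisfies (3), and $D(P\|R)=\tilde F(\lambda)$.

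Conversely, any $R$ satisfying (3) has $\sum_xR(x)G(x)\le1$. Jensen's inequality then gives $\mathbb E\log G(X)\le D(P\|R)$. Hence $\tilde F=F$.

**Upper bound.** Lemma 2 gives $V(k)\le\lambda k+F(\lambda)$ for every $\lambda$.

**Lower bound.** Take an optimal $A$ in (2). Apply (8) with $U$ constant, so that $A$ is a function of $(X,S)$. For each seed $s$, let $g_s$ output the cheapest member of $A$ contained in the text, and let $\pi_s$ be the law of $A$ given $S=s$. Define

$$f_s(z)=\sum_{A'\ni z}\frac{\pi_s(A')}{Q[A']}.$$

This score is sound, because $\max_{z\preceq x}f_s(z)\le\sum_{A'}\pi_s(A')\mathbf 1[x\in[A']]/Q[A']$. The output belongs to $A$, so $f_S(Z)\ge\pi_S(A)/Q[A]$. Therefore

$$\mathbb E\,W(g_S)\ge\mathbb E\log\frac1{Q[A]}-H(A|S)\ge\Phi(k)-\delta+\log2.$$

The average cost is at most $k$, and Lemma 3 finishes the proof. $\square$

### A.3 Proof of Theorem 2

(1) Let $R_j$ attain $F_j(\lambda)$. By Lemma 2(3) and $Q\ge e^{-\beta}\prod_jQ_j$, the measure $R=e^{-\beta}\prod_jR_j$ is $\lambda$-forgeable from $Q$. Moreover,

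$$D(P\|R)=\beta+T+\sum_jF_j(\lambda).$$

For the other direction, a product claim $A=\prod_jA_j$ has $c_A=\sum_jc_{A_j}$ and $Q[A]\le e^\beta\prod_jQ_j[A_j]$. Thus $\varphi_A\ge e^{-\beta}\prod_j\varphi_{A_j}$. Use the product of the optimal distributions $\pi_j$ in (9).

(2) Cut the text into blocks of length $L$ and a shorter remainder. Restarting the hidden chain from stationarity at a boundary changes each path probability by a factor between $e^{-b}$ and $e^b$. Hence both $P$ and $Q$ are within a factor $e^{bn/L}$ of the products of their block marginals. In particular, $\beta,T\le bn/L$.

Each block has $0\le F_j\le D(P_j\|Q_j)$, since $Q_j$ is forgeable. The remainder therefore contributes $O_L(1)$, uniformly in $\lambda$. By part (1) and Theorem 1, every limit point of $V(\alpha n)/n$ lies within $2b/L$ of $\Phi_L(\alpha L)/L$. As $L$ is arbitrary, the limit exists. $\square$

As a limit of concave functions, $v$ is concave, and so it is continuous for $\alpha>0$.

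### A.4 Proof of Theorem 3

**A formula for $J^+$.** Let $r$ range over positive probability vectors. For $0\le m'\le p$, the function

$$D(p\|r)+\sum_am'(a)\log\frac{r(a)}{q(a)}$$

is linear in $m'$ and convex in $r$. Its infimum over $r$ is $J(m';p,q)$, approached at $r\propto p-m'$. Maximize over $0\le m'\le m$ and apply the minimax theorem:

$$J^+(m;p,q)=\inf_r\Big\{D(p\|r)+\sum_am(a)\log^+\frac{r(a)}{q(a)}\Big\}.\tag{10}$$

In particular, $J^+$ is concave and upper semicontinuous in $m$.

**Part (1).** At one position, $r$ is $w$-forgeable from $q$ for $w(*)=1$ and $w(a)=\min\{1,q(a)/r(a)\}$. Indeed, for the indicator of a claim containing $*$, both sides of (7) equal 1. For any other claim, (7) follows from $r(a)w(a)\le q(a)$.

If $f$ is sound for $Q$, then $\rho_yf$ is sound for $Q^y$. By Lemma 1, $W(g)$ therefore exceeds its value against $Q^y$ by at most $\log(1/\rho_y)$. Apply parts (3) and (2) of Lemma 2 against $Q^y$, and optimize each $r_i$ using (10).

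**Part (2).** Take a solution $(m_i)$ of (4), and choose $m_i^y\le m_i$ attaining $J^+(m_i;P_i,Q_i^y)$.

*Step 1: a rationale for each rival.* Let $\xi_i$ be independent uniform variables on $[0,1]$, independent of $X$. Let $Z^y$ show position $i$ when $\xi_i<m_i^y(X_i)/P_i(X_i)$. Let $Z$ show every position shown by some $Z^y$. Its expected length is at most $k$.

Write $Q^y[u]$ for the probability under $Q^y$ that the text contains $u$, and define

$$\Lambda_y=\log\frac{P(X)}{P_{X|Z^y}(X|Z^y)\,Q^y[Z^y]}.$$

This is a sum of $n$ independent terms. Term $i$ is $\log(P_i/Q_i^y)(X_i)$ if the position is shown in $Z^y$. Otherwise it is $\log(P_i/r)(X_i)$, where $\theta=1-|m_i^y|$ and $r=(P_i-m_i^y)/\theta$. Its mean is $J(m_i^y;P_i,Q_i^y)$, so $\mathbb E\Lambda_y\ge\Psi(k)$.

If $M=1$, then $\mathbb E\Lambda_1$ is the objective of (2) for $A=\{Z^1\}$. Theorem 1 proves this case.

In general, each term has second moment at most $B^2+2$:

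- Shown symbols contribute at most $B^2$.
- Hidden symbols with $P_i\ge r$ contribute at most 1, since $\log^2u\le u$ for $u\ge1$.
- The other hidden symbols have $\theta\le P_i/r<1$, and contribute at most $\theta\log^2\theta\le1$.

Bounding the largest deviation by the root of the sum of squared deviations gives

$$\mathbb E\min_y\Lambda_y\ge\Psi(k)-\sqrt{Mn(B^2+2)}.\tag{11}$$

*Step 2: one seed for all rivals.* We construct $S$, independent of $X$, such that every $Z^y$ is a function of $(X,S)$ and

$$H(Z^y|S)\le I(X;Z^y)+\Delta,\qquad\Delta=M\cdot M!\,\delta.\tag{12}$$

Partition the pairs $(i,a)$ into at most $M!$ groups according to the ordering of the numbers $m_i^1(a),\dots,m_i^M(a)$, breaking ties by index. For a group $\Gamma$, let $Z^{y,\Gamma}$ keep the words of $Z^y$ with $(i,X_i)\in\Gamma$. Given $X$, different groups use disjoint sets of the $\xi_i$ and are independent.

Within one group, list the $Z^{y,\Gamma}$ in increasing order as $Y_1,\dots,Y_M$. Given $(X,Y_j)$, the earlier rationales are obtained by deleting words of $Y_j$ with probabilities that depend only on $Y_j$. Hence $I(X;Y_1,\dots,Y_j)=I(X;Y_j)$.

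Apply (8) successively to $Y_j$, with $U=(Y_1,\dots,Y_{j-1})$ and a fresh independent seed. Call the collected seeds $S^\Gamma$. The chain rule gives $H(Y_j|S^\Gamma)\le I(X;Y_j)+M\delta$. Equivalently,

$$I(S^\Gamma;Z^{y,\Gamma})\ge H(Z^{y,\Gamma}|X)-M\delta\quad\text{for every }y.$$

Take the $S^\Gamma$ independent and put $S=(S^\Gamma)_\Gamma$. This reproduces the joint law from step 1, because the groups are conditionally independent given $X$. Independence of the seeds gives

$$I(S;Z^y)\ge\sum_\Gamma I(S^\Gamma;Z^{y,\Gamma})\ge H(Z^y|X)-\Delta,$$

which is (12).

*Step 3: the score.* Let $g_s$ output $Z$ when $S=s$, and let $\pi_s^y$ be the law of $Z^y$ given $S=s$. Define

$$f_s^y(z)=\sum_{u\text{ a sub-rationale of }z}\frac{\pi_s^y(u)}{Q^y[u]}.$$

As in A.2, $f_s^y$ is sound for $Q^y$. Thus $f_s=\min_yf_s^y$ is sound for $Q$.

Keeping only the term $u=Z^y$ gives $\log f_S^y(Z)\ge\Lambda_y+\log T_y$, where

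$$T_y=\pi_S^y(Z^y)\,P_{X|Z^y}(X|Z^y)/P(X).$$

For each seed, $Z^y$ is a function of $X$, so

$$\mathbb E[T_y\mid S=s]\le\sum_u\pi_s^y(u)\sum_xP_{X|Z^y}(x|u)=1.$$

Hence $\mathbb E(\log T_y)^+\le1$. By (12), $\mathbb E\log T_y=I(X;Z^y)-H(Z^y|S)\ge-\Delta$. It follows that $\mathbb E(\log T_y)^-\le\Delta+1$, and so

$$\mathbb E\,W(g_S)\ge\mathbb E\min_y\Lambda_y-M(\Delta+1).$$

Combine this with (11) and Lemma 3. Since $\delta\ge4$, we have $M(\Delta+1)+\log2\le2M^2M!\,\delta$. $\square$

**The ranking rule.** In the bag-of-words model, $m$ is a scalar and

$$\frac{dJ^+}{dm}=\log^+\frac{p-m}{(1-m)q}.$$

For $k>0$, the concave program (4) has Lagrange multipliers $\omega$ for the minimum over $y$ and $\lambda$ for the budget. Each coordinate of a solution maximizes the concave function $\sum_y\omega_yJ^+(m;P_i,Q_i^y)-\lambda m$. Its derivative at $m=0$ gives (5).

### A.5 Proof of Theorem 4

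We omit $p,q$ from $J$ and $J^+$. Note that $\alpha_1=\sum_{p<q}q(1-p/q)\le\alpha_2\,q(\{p<q\})<\alpha_2$. Theorem 3 gives

$$W(g)\le\sum_iJ^+(m_i),\qquad V(\alpha n)\ge nJ(m^*)-\delta.\tag{13}$$

**Parts (1) and (2) for $\alpha<\alpha_2$.** The set $\mathcal N=\{a:p(a)<\tau q(a)\}$ is nonempty, since otherwise $\alpha=1-\tau\ge\alpha_2$. Therefore $1-\alpha=\sum_a\min\{p(a),\tau q(a)\}<\tau$. Put

$$r^*=\frac{\min\{p,\tau q\}}{1-\alpha},\qquad\lambda=\log\frac\tau{1-\alpha}>0.$$

Then $\log(r^*/q)$ equals $\lambda$ outside $\mathcal N$ and is smaller on $\mathcal N$. Since $m^*$ vanishes on $\mathcal N$, we have $J(m^*)=D(p\|r^*)+\lambda\alpha$.

Choose $\gamma,\eta>0$ so small that $\lambda-\gamma+\log(1-\eta)\ge0$, and that $\log(r^*/q)\le\lambda-\gamma$ on $\mathcal N$. Given $0\le m\le p$, let

$$\ell=p-m,\qquad r=(1-\eta)r^*+\eta\,\ell/|\ell|,$$

with $r=r^*$ if $\ell=0$. The two conditions on $\gamma$ and $\eta$ give

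$$\log^+\frac{r(a)}{q(a)}\le\lambda+\log\frac{r(a)}{r^*(a)}-\gamma\mathbf 1[a\in\mathcal N].$$

Substituting in (10),

$$J^+(m)\le D(p\|r^*)+\lambda|m|-\gamma\,m(\mathcal N)-\sum_a\ell(a)\log\frac{r(a)}{r^*(a)}.$$

Write $\sigma=\big\|\ell-|\ell|r^*\big\|_1$. By concavity of the logarithm and Pinsker's inequality, the last sum is at least

$$\eta\,|\ell|\,D\big(\ell/|\ell|\,\big\|\,r^*\big)\ge\eta\sigma^2/2.$$

Fix $a_0\in\mathcal N$. Since $(1-\alpha)r^*(a_0)=p(a_0)=\ell(a_0)+m(a_0)$, we have

$$\big||\ell|-(1-\alpha)\big|\,r^*(a_0)\le\sigma+m(\mathcal N).$$

Hence

$$\|m-m^*\|_1=\|\ell-(1-\alpha)r^*\|_1\le\sigma+\frac{\sigma+m(\mathcal N)}{r^*(a_0)}.$$

Using $m(\mathcal N)^2\le m(\mathcal N)$, we obtain a constant $K$ such that

$$J^+(m)\le J(m^*)+\lambda(|m|-\alpha)-\|m-m^*\|_1^2/K.\tag{14}$$

Sum (14) over positions, and use (13) and $\sum_i|m_i|\le\alpha n$. This proves both parts.

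**Parts (1) and (2) for $\alpha\ge\alpha_2$.** Always $J^+\le D(p\|q)$. Here $J(m^*)=D(p\|q)$, because $p-m^*$ is proportional to $q$. So (13) gives part (1).

Let $m$ be a limit point of the average profiles $\frac1n\sum_im_i$ of a near-optimal sequence. By (13), concavity and upper semicontinuity, $J^+(m)=D(p\|q)$. Thus some $0\le m'\le m$ has $p-m'=\theta q$ for a scalar $\theta$. Nonnegativity of $m'$ forces $\theta\le1-\alpha_2$, so $m\ge m^*$.

**Part (3).** Define

$$s(m)=\min_uD\big(m+(1-|m|)u\,\big\|\,q\big),$$

where $u$ ranges over probability vectors. This function is continuous and bounded, and $s(m^*)=s^*$.

At position $i$, let $t=m_i+(1-|m_i|)u$ attain $s(m_i)$. Consider the rule that shows $a$ with probability $m_i(a)/t(a)$, taking $0/0=0$. It maps $t$ to the law $\mu_i$ of $Z_i$, and maps $q$ to some law $\nu_i$. By data processing, $D(\mu_i\|\nu_i)\le s(m_i)$.

The counterfactual generator can apply these rules independently. Hence

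$$W(g)\le D\Big(\mu\,\Big\|\prod_i\nu_i\Big)\le\sum_iH(Z_i)-H(Z)+\sum_is(m_i).$$

By part (2), the last sum is $ns^*+o(n)$ along a near-optimal sequence. This proves the redundancy bound.

It remains to show $s^*<v(\alpha)$. Let $\phi(x)=x\log x$ and $\psi_a(x)=\phi(x+m^*(a)/q(a))-\phi(x)$. Expanding the divergences gives

$$J(m^*)-D\big(m^*+(1-\alpha)q\,\big\|\,q\big)=\sum_{a:\,m^*(a)>0}q(a)\big[\psi_a(\tau)-\psi_a(1-\alpha)\big].$$

Each $\psi_a$ in the sum is strictly increasing, and $\tau>1-\alpha$. The sum is therefore positive. $\square$

**Proof of (6).** Use blocks of length one, so that $\beta,T\le bn$. Repeat the proof of Theorem 3(1) with $R=e^{-\beta}\prod_ir_i$, as in A.3. This gives $W(g)\le\sum_iJ^+(m_i)+2bn$. Theorems 1 and 2(1), together with (13) for the i.i.d. model, give $V(\alpha n)\ge nJ(m^*)-bn-O(\log n)$. Now sum (14). $\square$

### A.6 Proof of Theorem 5

Use blocks of length $L$ as in A.3. Under $P$, the sequence of full blocks is stationary and ergodic. This remains true when each block is passed independently through a fixed generator.

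**Part (1), construction.** Fix $0<\alpha'<\alpha''<\alpha$ and $\zeta>0$. Take $L$ so large that an optimal generator $g_L$ for length $L$ and budget $\alpha'L$ satisfies

$$(W(g_L)-b)/L\ge v(\alpha')-\zeta.$$

Apply $g_L$ independently to the full blocks, and show nothing in the remainder. The score $f(z)=e^{-bn/L}\prod_jf_{g_L}(z_j)$ is sound. Let

$$A_n=\big\{z:\ c(z)\le\alpha''n,\ \ f(z)\ge e^{n(v(\alpha')-2\zeta)}\big\}.$$

The ergodic theorem gives $P[A_n]\to1$. Soundness and Markov's inequality give $Q[A_n]\le e^{-n(v(\alpha')-2\zeta)}$. Let $\alpha'\uparrow\alpha$ and $\zeta\downarrow0$, using the continuity of $v$.

**Part (1), converse.** By Theorem 1, choose $\lambda$ and a $\lambda$-forgeable $R_L$ for one block such that

$$\lambda\alpha L+D(P_L\|R_L)\le\Phi_L(\alpha L)+1.$$

Let $R$ be $e^{-bn/L}$ times the product of copies of $R_L$, with the marginal of $Q$ on the remainder. It is $\lambda$-forgeable from $Q$. So every admissible claim satisfies $Q[A]\ge e^{-\lambda\alpha n}R[A]$.

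By the ergodic theorem, with $P$-probability tending to one,

$$\log\frac{P(X)}{R(X)}\le\frac nL\big(D(P_L\|R_L)+2b+1\big).$$

Intersect this event with $[A]$, which has probability at least $1-\epsilon$. This gives

$$-\frac1n\log Q[A]\le\frac{\Phi_L(\alpha L)+2b+2}{L}+o(1).$$

Let $n\to\infty$ and then $L\to\infty$.

**Part (2).** Both losses lie between $\mathbb E\frac\kappa{f_g(Z)+\kappa}$ and $\mathbb E\log(1+\kappa/f_g(Z))$. The score $(f_g+\kappa)/(1+\kappa)$ is sound. So Jensen's inequality and Lemma 1 give

$$\mathcal L(g)\ge\frac\kappa{1+\kappa}\,e^{-W(g)}.$$

This proves the lower bound on the loss. It also shows that any sequence attaining the exponent $v(\alpha)$ is near-optimal for $W$.

For the upper bound, suppose that a claim $A$ satisfies $\mu(A^c)+Q[A]\le\varepsilon$. Split the sum $\sum_z\mu(z)\log(1+\kappa\nu^*(z)/\mu(z))$ over $A$ and $A^c$. On $A$, use $\log(1+u)\le u$ and $\nu^*(A)\le Q[A]$. On $A^c$, use Jensen's inequality and the fact that $u\log(1+\kappa/u)$ is increasing. The result is

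$$\mathcal L(g)\le\kappa\varepsilon+\varepsilon\log(1+\kappa/\varepsilon).\tag{15}$$

Let $g$ output a member of $A_n$ when the text contains one, and the whole text otherwise. Its expected length is at most $\alpha''n+o(n)$, which is within budget for large $n$. Let $A$ consist of $A_n$ and all unmasked texts $x$ with $P(x)\ge Q(x)$. Then

$$\mu(A^c)+Q[A]\le Q[A_n]+\sum_x\min\{P(x),Q(x)\}.$$

Apply (15) and the hypothesis, and let $\alpha'\uparrow\alpha$ and $\zeta\downarrow0$. $\square$
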